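# SET-VALUED NONLINEAR COMPLEMENTARITY PROBLEMS WITH A CONTINUOUS FINITE-VALUED LEADING TERM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Huang and Cho solved a set-valued complementarity problem on $\mathbb R^n_+$ whose leading term is Lipschitz continuous and strongly monotone. These hypotheses force that term to be single-valued. We prove existence on every closed convex cone in $\mathbb R^n$ when the leading term is Hausdorff continuous, has finite values, and satisfies a local directional form of strong monotonicity. It need not have a continuous selection or be Hölder continuous. The second term is a small Lipschitz set-valued perturbation, as before. We also obtain a global error bound and the linear convergence of a descent algorithm, whose step is implicit in general. The main tool is a homotopy theorem for open mappings on locally compact spaces.

**Keywords and phrases.** Complementarity problem, finite-valued mapping, local directional monotonicity, open mapping, error bound, algorithm.

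2020 Mathematics Subject Classification. 90C33, 47H04, 54C10.

**1. Introduction.** Complementarity problems describe optimality and equilibrium under one-sided constraints; see [7] for the theory and its applications. Following Noor [15] and Chang and Huang [5], Huang and Cho [9] studied the problem governed by
$$u\mapsto f(F(u))+g(Q(G(u))),$$
where $F,G,Q$ have compact, possibly nonconvex, values. Their Theorem 4.1 gives a solution and a convergent projection method under three assumptions: all five mappings are Lipschitz continuous, $A=f\circ F$ is strongly monotone with constant $\alpha$, and the product $L$ of the Lipschitz constants of $g,Q,G$ is less than $\alpha$. A lower semicontinuous monotone mapping is single-valued (see Kenderov [10]), so their leading term $A$ has only one value at each point.

Much weaker hypotheses are known to suffice in two situations. For single-valued mappings, Moré [13] treated continuous uniform $P$-functions, Megiddo and Kojima [12] reduced unique solvability to global inversion, and Chua and Yi [6] used a uniform nonsingularity condition on symmetric cones. For mappings with convex values, there are the existence theorems of Gowda and Pang [8] and the solvability theorems for relaxed one-sided Lipschitz inclusions of Beyn and Rieger [2] and Rieger and Weth [17]; see also [4]. In both situations the usual topological methods are available. This is no longer so for finite sets of values: Brouwer's theorem fails for continuous mappings with at most three values (see O'Neill [16] and Example 4.2).

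We show that the Lipschitz conditions on $f$ and $F$ can nevertheless be replaced by continuity when $A$ has finite values, with no bound on their number. Monotonicity is needed only between a point of the graph of $A$ and the points of the graph near it, and only along one direction, which may depend on the pair. This covers local strong monotonicity on any closed convex cone and the local uniform $P$-property on $\mathbb R^n_+$. The condition $L<\alpha$ is unchanged and cannot be relaxed.

The new ingredient is Lemma 4.1, which carries openness along a homotopy whose domain need not be a manifold. We know of no earlier result that gives this lemma or the finite-valued case of Theorem 4.1. Once the leading term has been inverted, we handle the perturbation by the successive approximations of Nadler [14] and Arutyunov [1].

**2. Preliminaries.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, $CB(\mathbb R^n)$ for the family of nonempty compact subsets of $\mathbb R^n$, and $H$ for the Hausdorff metric. Throughout, $K\subset\mathbb R^n$ is a nonempty closed convex cone, $P_K$ is the projection onto $K$, and
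$$K^*=\{v:(v,u)\ge0\text{ for all }u\in K\},\qquad C(u)=\{v\in K^*:(u,v)=0\}. \tag{2.1}$$

Given $F,G:K\to CB(\mathbb R^n)$, $Q:\mathbb R^n\to CB(\mathbb R^n)$ and $f,g:\mathbb R^n\to\mathbb R^n$, we seek $u\in K$, $x\in F(u)$, $y\in G(u)$ and $z\in Q(y)$ with
$$f(x)+g(z)\in C(u). \tag{2.2}$$
For $K=\mathbb R^n_+$ this is problem (2.4) of [9]. If also $F$ and $Q$ are the identity, it is the problem of [5], and if $G$ is the identity too, it is that of [15]. We put $A(u)=f(F(u))$ and denote by $\Sigma$ the set of first components $u$ of solutions.

By Moreau's decomposition, the formulas
$$u=P_Kw,\qquad v=P_Kw-w \tag{2.3}$$
define a homeomorphism of $\mathbb R^n$ onto the closed set $\{(u,v):u\in K,\ v\in C(u)\}$, with inverse $w=u-v$.

A mapping $T:K\to CB(\mathbb R^n)$ is *$H$-continuous* if it is continuous for the metric $H$. Such a mapping has closed graph and is bounded on bounded sets. It is also lower semicontinuous: if $u_k\to u$ and $a\in T(u)$, there are $a_k\in T(u_k)$ with $a_k\to a$. If $F$ is $H$-continuous and $f$ is continuous, then $A$ is $H$-continuous.

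**3. Algorithms.** Each step of the following scheme first reduces the residual with the perturbation frozen, and then updates the perturbation.

**ALGORITHM 3.1.** Fix $\kappa>0$ and $\sigma\in[0,1)$. Start from any $u_0\in K$, $v_0\in C(u_0)$, $x_0\in F(u_0)$, $y_0\in G(u_0)$ and $z_0\in Q(y_0)$. At step $k$, put
$$r_k=\|f(x_k)+g(z_k)-v_k\|. \tag{3.1}$$
Choose $u_{k+1}\in K$, $v_{k+1}\in C(u_{k+1})$ and $x_{k+1}\in F(u_{k+1})$ so that $s_k=\|f(x_{k+1})+g(z_k)-v_{k+1}\|$ satisfies
$$s_k\le\sigma r_k,\qquad s_k+\kappa\|u_{k+1}-u_k\|\le r_k. \tag{3.2}$$
Then let $y_{k+1}$ be a point of $G(u_{k+1})$ nearest to $y_k$, and $z_{k+1}$ a point of $Q(y_{k+1})$ nearest to $z_k$.

The difficulty is to prove that (3.2) can always be met. Under the hypotheses of [9], one projection meets it, as we check in Theorem 4.4. The resulting special case is Algorithm 3.1 of [9], with nearest points in place of almost nearest ones and with $t=\lambda\rho/2$ in the notation used there.

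**ALGORITHM 3.2** [9]. Fix $t>0$, start as above, and put
$$u_{k+1}=P_K\bigl(u_k-t(f(x_k)+g(z_k))\bigr). \tag{3.3}$$
Let $x_{k+1}\in F(u_{k+1})$, $y_{k+1}\in G(u_{k+1})$ and $z_{k+1}\in Q(y_{k+1})$ be nearest to $x_k$, $y_k$ and $z_k$, respectively.

**4. Existence and convergence.** We begin with the condition that replaces strong monotonicity.

**DEFINITIONS 4.1.**

(1) Let $u,u'\in K$ be distinct. A unit vector $d$ is *admissible* for $(u,u')$ if
$$(d,u'-u)\ge0,\qquad (d,v)\ge0\ge(d,v')\quad\text{for all }v\in C(u),\ v'\in C(u'). \tag{4.1}$$

(2) A statement about $(u,a)$ and $(u',a')$ holds *locally on the graph* of $A$ if, for each $u\in K$ and $a\in A(u)$, there is $\varepsilon=\varepsilon(u,a)>0$ such that it holds whenever
$$u'\in K,\quad a'\in A(u'),\quad 0<\|u'-u\|<\varepsilon,\quad \|a'-a\|<\varepsilon.$$

(3) The mapping $A$ is *locally directionally monotone* with constant $\alpha>0$ if, locally on its graph, there is an admissible $d$ for $(u,u')$ with
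$$(a'-a,d)\ge\alpha\|u'-u\|. \tag{4.2}$$

The vector $d=(u'-u)/\|u'-u\|$ is always admissible, because $(u'-u,v)=(u',v)\ge0$ and $(u'-u,v')=-(u,v')\le0$. With this choice, (4.2) is the inequality of strong monotonicity. If $u$ and $u'$ are interior to $K$, every unit vector with $(d,u'-u)\ge0$ is admissible. Note also that (2) compares nearby points only with the centre $(u,a)$, not with one another. Branches of $A$ may therefore split and merge.

Conditions (4.1) and (4.2) imply that $\|a'-a+\lambda(u'-u)+v-v'\|\ge\alpha\|u'-u\|$ for all $\lambda\ge0$. In this form the condition is a local, set-valued relative of the uniform nonsingularity in [6].

We need two lemmas. The proof of the first adapts two classical devices: the removal of an exceptional set by Baire's theorem, as in the Looman–Menchoff theorem, and the extension argument in the degree-theoretic proof of the Jordan separation theorem.

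We use the homotopy invariance of Brouwer degree in the following form [11]. Let $D$ be a bounded relatively open subset of $\mathbb R^n\times[0,\tau]$, with sections $D_t$. If $\Psi:\overline D\to\mathbb R^n$ is continuous and has no zero on the relative boundary of $D$, then $\deg(\Psi(\cdot,t),D_t,0)$ is independent of $t$. The degree on an empty section is zero.

**LEMMA 4.1.** *Let $X$ be a locally compact metric space, and let $(p,t)\mapsto\pi_t(p)$ be a continuous mapping of $X\times[0,1]$ into $\mathbb R^n$. Suppose that $X$ is the union of closed sets $X_1,X_2,\dots$ such that*
$$\pi_t(p')\ne\pi_t(p)\quad\text{if }p\in X_m,\ p'\in X,\ 0<\operatorname{dist}(p,p')<1/m,\ t\in[0,1]. \tag{4.3}$$
*If $\pi_0$ is an open mapping, then every $\pi_t$ is open.*

**PROOF.** Call $p$ *regular* if, for every neighborhood $N$ of $p$, there is $\varepsilon>0$ such that, for all $t$, the set $\pi_t(N)$ contains the open ball of radius $\varepsilon$ about $\pi_t(p)$. We prove that every point is regular.

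Suppose not, and let $Z$ be the closure of the set of nonregular points. By Baire's theorem, there are an index $m$ and an open set $U\subset X$ with $\emptyset\ne Z\cap U\subset X_m$. The set $U$ contains a nonregular point $p_0$. After subtracting $\pi_t(p_0)$, we may assume that $\pi_t(p_0)=0$ for all $t$.

Let $N\subset U$ be any compact neighborhood of $p_0$ of diameter less than $1/m$, and put $S=Z\cap N$. By (4.3),
$$\pi_t(p')\ne\pi_t(p)\quad\text{for }p\in S,\ p'\in N\setminus\{p\},\ t\in[0,1]. \tag{4.4}$$
In particular, $\pi_t$ vanishes on $N$ only at $p_0$. We shall find a ball about $0$ contained in every $\pi_t(N)$. Since $N$ can be arbitrarily small, this contradicts the choice of $p_0$.

*Case 1: $p_0$ is an interior point of $Z$ in $X$.* Take an open set $W$ with $p_0\in W\subset S$. The restriction $\pi_0|_W$ is injective and open. It is thus a homeomorphism onto an open set, which contains a closed ball $B'$ about $0$. On $B'$, the homotopy $\pi_t\circ(\pi_0|_W)^{-1}$ starts at the identity, and on $\partial B'$ its norm is bounded below by some $\varepsilon>0$. By degree theory, each of these mappings covers the open ball of radius $\varepsilon$ about $0$.

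*Case 2: $p_0$ is not an interior point of $Z$.* By compactness, there is an open ball $B$ about $0$, of radius $R$, that meets none of the sets $\pi_t(N\setminus\operatorname{int}N)$. The set $B\cap\pi_0(N)=B\cap\pi_0(\operatorname{int}N)$ is nonempty, closed and open in $B$. Hence
$$B\subset\pi_0(N). \tag{4.5}$$
Choose an open neighborhood $V\subset N$ of $p_0$ with $\pi_t(V)\subset B$ for all $t$. Then choose $\varepsilon\in(0,R/3)$ such that
$$\|\pi_t(p)\|\ge3\varepsilon\quad\text{for }p\in N\setminus V,\ t\in[0,1]. \tag{4.6}$$

Assume that some $b$ with $\|b\|<\varepsilon$ lies outside $\pi_\tau(N)$ for some $\tau$. By (4.5), $\tau>0$. In the present case there is $p_1\in N\setminus Z$ such that $c=\pi_\tau(p_1)$ has norm less than $\varepsilon$. Clearly $b\ne c$, and by (4.4) neither point belongs to $\pi_\tau(S)$.

Put $q=(b+c)/2$, $\ell=\|b-c\|/2$, $e=(b-q)/\ell$, and
$$\varphi_0(w)=w-q-(w-q,e)e+\bigl(\|w-q\|^2-\ell^2\bigr)e.$$
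The zeros of $\varphi_0$ are $b$ and $c$, and its Jacobian determinant at $b$ is $2\ell>0$. Also $(\varphi_0(w),e)>0$ when $\|w\|\ge2\varepsilon$. Let $\chi:\mathbb R^n\to[0,1]$ be continuous, equal to $1$ for $\|w\|\le2\varepsilon$ and to $0$ for $\|w\|\ge3\varepsilon$. Then $\varphi=\chi\varphi_0+(1-\chi)e$ vanishes only at $b$ and $c$, has index $1$ at $b$, and equals $e$ for $\|w\|\ge3\varepsilon$.

With $J=[0,\tau]$, define
$$Y=\{(\pi_t(p),t):p\in N,\ t\in J\},\qquad T=\{(\pi_t(p),t):p\in S,\ t\in J\},$$
and let $D=(B\times J)\setminus Y$. The sets $Y$ and $T$ are compact, and $D$ is relatively open in $\mathbb R^n\times J$. Its relative boundary satisfies
$$\partial D\subset T\cup(\partial B\times J). \tag{4.7}$$
Indeed, a point of $\partial D$ in $B\times J$ belongs to $Y$, so it equals $(\pi_t(p),t)$ with $p\in\operatorname{int}N$. If $p$ were outside $Z$, it would be regular. Then $Y$ would be a relative neighborhood of this point, which is impossible.

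By (4.4), $(p,t)\mapsto(\pi_t(p),t)$ is a homeomorphism of $S\times J$ onto $T$. Each of the following formulas therefore defines a continuous mapping on a compact set:
$$\begin{aligned}
\Psi(\pi_t(p),t)&=\varphi(\pi_\tau(p)) &&(p\in S,\ t\in J),\\
\Psi(w,t)&=e &&(w\in\partial B,\ t\in J),\\
\Psi(w,\tau)&=\varphi(w) &&(w\in\overline B).
\end{aligned} \tag{4.8}$$
The third formula agrees with the first, and it agrees with the second because $R>3\varepsilon$. If $p\in S$ and $\pi_t(p)\in\partial B$, then $p\notin V$, so $\varphi(\pi_\tau(p))=e$ by (4.6). Thus the first two agree as well. Extend $\Psi$ continuously to $\mathbb R^n\times J$ by Tietze's theorem.

Since $b,c\notin\pi_\tau(S)$, (4.7) shows that $\Psi$ has no zero on $\partial D$. The section $D_0$ is empty by (4.5), while $D_\tau$ contains $b$ and not $c$. Consequently
$$0=\deg(\Psi(\cdot,0),D_0,0)=\deg(\varphi,D_\tau,0)=1,$$
which is absurd. Hence every $\pi_t(N)$ contains the open ball of radius $\varepsilon$ about $0$, as required. $\square$

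**LEMMA 4.2.** *Let $A:K\to CB(\mathbb R^n)$ be $H$-continuous, finite-valued, and locally directionally monotone with constant $\alpha$. Given $u_0\in K$, $a_0\in A(u_0)$, $v_0\in C(u_0)$ and $c\in\mathbb R^n$, there are $u\in K$, $a\in A(u)$ and $v\in C(u)$ such that*
$$a-v=c,\qquad \alpha\|u-u_0\|\le\|a_0-v_0-c\|. \tag{4.9}$$

**PROOF.** The set $X=\{(w,a):a\in A(P_Kw)\}$ is closed in $\mathbb R^{2n}$. For $p=(w,a)\in X$, define $u,v$ by (2.3), and use primes for the corresponding quantities at $p'$. Put
$$\pi_t(p)=ta+(1-t)u-v,\qquad 0\le t\le1.$$
Then $\pi_0(p)=w$, so $\pi_0$ is open by the lower semicontinuity of $A\circ P_K$.

For each $p\in X$ and all $p'\in X$ sufficiently near $p$, we have
$$\|\pi_t(p')-\pi_t(p)\|\ge t\alpha\|u'-u\|\quad\text{for all }t\in[0,1]. \tag{4.10}$$
This is trivial if $u'=u$. Otherwise, take the inner product of $\pi_t(p')-\pi_t(p)$ with the vector $d$ of (4.2) and use (4.1).

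Let $X_m$ consist of the points $p\in X$ such that

(i) (4.10) holds for every $p'\in X$ with $\|p'-p\|<1/m$;

(ii) no $a'\in A(u)$ satisfies $0<\|a'-a\|<1/m$.

These sets cover $X$, since $A$ has finite values. To see that they are closed, let $p_k\to p$ with $p_k\in X_m$. If $\|p'-p\|<1/m$, then $\|p'-p_k\|<1/m$ for large $k$, so (i) passes to the limit. If some $a'\in A(u)$ violated (ii) at $p$, lower semicontinuity would give $a_k'\in A(u_k)$ tending to $a'$. These would violate (ii) at $p_k$ for large $k$.

Now suppose that $p\in X_m$, $\|p'-p\|<1/m$ and $\pi_t(p')=\pi_t(p)$. Then $u'=u$: this follows from (i) if $t>0$, and from $w'=w$ if $t=0$. Property (ii) gives $a'=a$. Hence $v'=v$ and $p'=p$. This proves (4.3), so $\pi_1$ is open by Lemma 4.1.

Consider
$$E=\{p\in X:\ \|\pi_1(p)-c\|+\alpha\|u-u_0\|\le\|a_0-v_0-c\|\}.$$
This closed set contains $(u_0-v_0,a_0)$. On $E$, the vectors $u$ and $\pi_1(p)=a-v$ are bounded, and hence so are $a$, $v$ and $w$. Thus $E$ is compact. Let $p$ minimize $\|\pi_1(p)-c\|$ on $E$, and suppose that $\pi_1(p)\ne c$.

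By openness, for small $s\in(0,1)$ there is $p'$ satisfying (4.10) with
$$\pi_1(p')=\pi_1(p)+s(c-\pi_1(p)).$$
Then
$$\|\pi_1(p')-c\|=(1-s)\|\pi_1(p)-c\|,\qquad \alpha\|u'-u\|\le s\|\pi_1(p)-c\|.$$
So $p'\in E$, contrary to minimality. Therefore $\pi_1(p)=c$, and $p\in E$ gives (4.9). $\square$

We can now prove the main result.

**THEOREM 4.1.** *Let $f$ be continuous and $F$ be $H$-continuous. Assume that $A=f\circ F$ is finite-valued and locally directionally monotone with constant $\alpha$. Let $g$ be Lipschitz continuous with constant $\xi$, and let $G,Q$ be $H$-Lipschitz continuous with constants $\eta,\nu$. If*
$$L:=\xi\nu\eta<\alpha, \tag{4.11}$$
*then the following statements hold.*

(1) *Problem (2.2) has a solution. For all $u_0\in K$, $x_0\in F(u_0)$, $y_0\in G(u_0)$ and $z_0\in Q(y_0)$,*
$$\operatorname{dist}(u_0,\Sigma)\le\frac{\operatorname{dist}\bigl(f(x_0)+g(z_0),\,C(u_0)\bigr)}{\alpha-L}. \tag{4.12}$$

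(2) *If $L<\kappa\le\alpha$ and $0\le\sigma<1$, every step of Algorithm 3.1 can be carried out. Whatever choices are made, the sequences $u_k,y_k,z_k$ converge to limits $u,y,z$, and*
$$\|u_k-u\|\le\frac{\theta^kr_0}{\kappa-L},\qquad \theta=\sigma+(1-\sigma)\frac L\kappa<1. \tag{4.13}$$
*The same bound, multiplied by $\eta$ and by $\nu\eta$, holds for $\|y_k-y\|$ and $\|z_k-z\|$. The sequence $x_k$ is bounded, and $(u,x,y,z)$ solves (2.2) for each of its cluster points $x$.*

**PROOF.** Apply Lemma 4.2 to $(u_k,f(x_k),v_k)$ with $c=-g(z_k)$, and write the resulting value $a$ as $f(x_{k+1})$. This gives a choice with $s_k=0$ and $\alpha\|u_{k+1}-u_k\|\le r_k$, so (3.2) can be satisfied.

Consider any run of the algorithm. The choice of nearest points gives
$$\|y_{k+1}-y_k\|\le\eta\|u_{k+1}-u_k\|,\qquad \|z_{k+1}-z_k\|\le\nu\eta\|u_{k+1}-u_k\|. \tag{4.14}$$
Hence $r_{k+1}\le s_k+L\|u_{k+1}-u_k\|$. Combining this with (3.2), we obtain
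$$r_{k+1}\le s_k+\frac L\kappa(r_k-s_k)\le\theta r_k,\qquad (\kappa-L)\|u_{k+1}-u_k\|\le r_k-r_{k+1}.$$
It follows that
$$\sum_{j\ge k}\|u_{j+1}-u_j\|\le\frac{r_k}{\kappa-L}\le\frac{\theta^kr_0}{\kappa-L}.$$
Together with (4.14), this proves the convergence of $u_k,y_k,z_k$ and the stated estimates.

The sequence $x_k$ is bounded because $F$ is bounded on bounded sets. Let $x_k\to x$ along a subsequence. The graphs of $F,G,Q$ are closed, so $x\in F(u)$, $y\in G(u)$ and $z\in Q(y)$. Since $r_k\to0$, we have $v_k\to f(x)+g(z)$ along the same subsequence. Passing to the limit in $v_k\in C(u_k)$ gives (2.2).

Finally, take $\kappa=\alpha$ and let $v_0$ be the point of $C(u_0)$ nearest to $f(x_0)+g(z_0)$. Then (4.13) with $k=0$ gives (4.12). $\square$

**REMARK 4.1.** The constants are best possible. Take $K=\mathbb R_+$, let $F,G,Q$ be the identity, and put $f(x)=\alpha x$ and $g(z)=-Lz-1$. If $L=\alpha$, there is no solution. If $L<\alpha$, equality holds in (4.12).

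**REMARK 4.2.** Suppose that $\sigma>0$, $\kappa<\alpha$ and $r_k>0$. The step supplied by Lemma 4.2 then satisfies both inequalities in (3.2) strictly. By (2.3) and lower semicontinuity, every $w$ in some open set yields an acceptable step. Testing the points of a dense sequence therefore finds a step after finitely many evaluations of $A$ and $P_K$. We claim no bound on their number.

Three special cases follow. The first results from taking $d=(u'-u)/\|u'-u\|$.

**THEOREM 4.2.** *Theorem 4.1 remains true if local directional monotonicity is replaced by the assumption that, locally on the graph of $A$,*
$$(a'-a,u'-u)\ge\alpha\|u'-u\|^2. \tag{4.15}$$

The second extends Moré's existence theorem for uniform $P$-functions [13].

**THEOREM 4.3.** *For $K=\mathbb R^n_+$, Theorem 4.1 remains true if local directional monotonicity is replaced by the assumption that, locally on the graph of $A$,*
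$$\max_i\,(a_i'-a_i)(u_i'-u_i)\ge\alpha\|u'-u\|^2. \tag{4.16}$$

**PROOF.** Let $i$ attain the maximum and put $d=\operatorname{sign}(u_i'-u_i)e_i$. If $v\in C(u)$ and $v_i>0$, then $u_i=0$, so $d=e_i$. If $v'\in C(u')$ and $v_i'>0$, then $u_i'=0$, so $d=-e_i$. Thus $d$ is admissible. Dividing (4.16) by $|u_i'-u_i|\le\|u'-u\|$ gives (4.2). $\square$

The third recovers the theorem of Huang and Cho for nearest-point selections. Its range of steps is the one given by condition (4.5) of [9] with $0<\lambda\le1$, a restriction used in the proof there.

**THEOREM 4.4** [9]. *Let $g,G,Q$ be as in Theorem 4.1. Let $f$ be Lipschitz continuous with constant $\delta$, and let $F:\mathbb R^n\to CB(\mathbb R^n)$ be $H$-Lipschitz continuous with constant $\beta$. Assume (4.15) for all $u,u'\in\mathbb R^n$, $a\in A(u)$ and $a'\in A(u')$. If*
$$L<\alpha,\qquad tL<1,\qquad 0<t<\frac{2(\alpha-L)}{(\delta\beta)^2-L^2}, \tag{4.17}$$
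*then the four sequences of Algorithm 3.2 converge to a solution of (2.2).*

**PROOF.** Let $a,b\in A(u)$, and choose $b_s\in A(u+s(a-b))$ with $b_s\to b$ as $s\downarrow0$. Monotonicity gives $(b_s-a,a-b)\ge0$, whence $a=b$. So $A$ is single-valued and $\delta\beta$-Lipschitz, and $\alpha\le\delta\beta$.

Put $\sigma=(1-2\alpha t+\delta^2\beta^2t^2)^{1/2}$ and $\kappa=(1-\sigma)/t$. By (4.17), $1-\alpha t\le\sigma<1-Lt$, so $\sigma<1$ and $L<\kappa\le\alpha$. Set $v_0=0$ and
$$v_{k+1}=f(x_k)+g(z_k)+(u_{k+1}-u_k)/t.$$
By (2.3), $v_k\in C(u_k)$ and $u_k=P_K(u_k-tv_k)$. Since $P_K$ is nonexpansive, $\|u_{k+1}-u_k\|\le tr_k$. Moreover,
$$s_k=\|f(x_{k+1})-f(x_k)-(u_{k+1}-u_k)/t\|\le\sigma\|u_{k+1}-u_k\|/t.$$
These two estimates imply (3.2), so Theorem 4.2 applies. Finally, $x_k$ converges because $\|x_{k+1}-x_k\|\le\beta\|u_{k+1}-u_k\|$. $\square$

Our first example is a leading term covered by Theorem 4.1 that has no continuous selection, is not Hölder continuous, and has nonmonotone branches.

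**EXAMPLE 4.1.** Identify $\mathbb R^2$ with $\mathbb C$, let $K=\mathbb R^2_+$, and write $u=c+re^{i\vartheta}$ with $c=2+2i$. Choose a continuous function $h$ on $[0,\infty)$, with $h(0)=0$, that is $C^1$ with $h'\ge1$ on $(0,\infty)$, equals $1/\log(1/r)$ for small $r>0$, and equals $2r$ for $r\ge1$. Let $f$ be the identity and
$$F(u)=A(u)=\{h(r)e^{i\vartheta}(1+\zeta/8):\ \zeta^2=e^{i\vartheta}\},\qquad A(c)=\{0\}.$$
This mapping is $H$-continuous. We check (4.2) with $\alpha=1/2$. At $c$, the radial direction gives (4.2) even with constant $7/8$. At $u\ne c$, write $u'-u=\Delta=e^{i\vartheta}(\Delta_1+i\Delta_2)$ and put
$$b=e^{i\vartheta}\Bigl(h'(r)\Delta_1+i\frac{h(r)}r\Delta_2\Bigr).$$
Then $\|b\|\ge\|\Delta\|$ and $(b,\Delta)>0$. The derivative of a local branch of $A$, applied to $\Delta$, is
$$e^{i\vartheta}\Bigl(h'(r)\Delta_1\bigl(1+\tfrac{\zeta}{8}\bigr)+i\frac{h(r)}r\Delta_2\bigl(1+\tfrac{3\zeta}{16}\bigr)\Bigr), \tag{4.18}$$
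which differs from $b$ by at most $\|b\|/4$. So $d=b/\|b\|$ gives $(a'-a,d)\ge\frac34\|\Delta\|-o(\|\Delta\|)$. For small $\Delta$ this $d$ is admissible: if $r\le1$, both points are interior to $K$, and if $r>1$, then $d=\Delta/\|\Delta\|$. Theorem 4.1 thus applies to every perturbation with $L<1/2$.

The two values are exchanged along a small circle about $c$, so $A$ has no continuous selection. Their distance is $h(r)/4$, so $A$ is not the sum of a single-valued mapping and a mapping that is Hölder continuous for $H$. Finally, (4.18) gives
$$\lim_{r\downarrow0}\frac r{h(r)}\frac{\partial a_1}{\partial u_1}=\sin\vartheta\,\operatorname{Im}\bigl(e^{i\vartheta}(1+3\zeta/16)\bigr),$$
which changes sign at $\vartheta=\pi$. Hence $\partial a_1/\partial u_1$ is unbounded below. Both (4.15) and (4.16) fail, even after any multiple of the identity is added to $A$.

The second example, of the type considered in [16], shows that coercivity cannot replace local directional monotonicity. For continuous mappings with single or convex values, coercivity would give a solution.

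**EXAMPLE 4.2.** By Bott's theorem [3], the nonempty subsets of the unit circle with at most three points form, under $H$, a space homeomorphic to $S^3$. This space is simply connected, so the loop $\zeta\mapsto\{\zeta\}$ extends to an $H$-continuous mapping $W$ from the closed unit disc into it. With $K$ and $c$ as above, put
$$A(u)=W(u-c)\ \text{ if }\|u-c\|\le1,\qquad A(u)=\{u-c\}\ \text{ otherwise}.$$
Then $A$ is $H$-continuous, has at most three values at each point, and is a translation outside a compact set. Yet (2.2) with $F=A$, $f$ the identity and $g=0$ has no solution. In the interior of $K$ we have $0\notin A(u)$, and on the boundary the only value of $A$ has a negative coordinate.
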